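\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Rent}{\mathrm{Rent}}
\DeclareMathOperator{\cov}{cov}
\newcommand{\partbanner}[1]{\begin{center}\rule{0.6\linewidth}{0.4pt}\\[4pt]{\large\bfseries #1}\\[2pt]\rule{0.6\linewidth}{0.4pt}\end{center}}

\begin{document}

\title{A Short Proof of Logarithmic Rent in\\ Markov Information Processes under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Sezer's theorem on the rent of agents who learn the transition of a linear-quadratic Markov information process. The setting is the original one: a stationary obedient policy with well-defined continuation values and positive own-curvature, on-path ridge estimation, bounded regressors and persistent excitation. The original proof rests on the self-normalised least-squares inequality. Ours expands a square and applies Ville's inequality once, which handles all dates, coordinates and agents together. With probability $1-\delta'$ it gives the same per-stage rate $O(\log(t/\delta')/t)$, and it improves the cumulative bound from $O(\log^2(T/\delta'))$ to $O(\log(T/\delta'))$. The bounds hold from the first excited date if the rents are bounded, which the original argument implicitly requires, and otherwise after a burn-in of order $\log(1/\delta')$. An example shows that some such proviso is needed. We also derive Sezer's covariance condition for Gaussian obedience in a few lines, together with the mean and curvature conditions needed to make it sufficient.
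\end{abstract}

\section{Introduction}
In information design, a designer recommends actions to strategic agents, subject to the constraint that each is willing to obey \cite{bm2016}. In the Markov information processes of Sezer \cite{sezer}, actions also move a persistent state, so an agent's willingness to obey depends on its model of the transition. An agent that estimates the transition from data may see a gain from disobeying a recommendation that is obedient under the truth. This perceived gain is its \emph{rent}. The culminating theorem of that paper \cite[Theorem~11.3]{sezer} states that, in a stationary linear-quadratic environment with bounded regressors and persistent excitation from a date $t_0$, with probability at least $1-\delta'$,
\begin{equation}\label{eq:original}
\Rent_t\le c\,\frac{\log(t/\delta')}{t}\quad(t\ge t_0),\qquad \sum_{t=t_0}^T\Rent_t\le c'\log^2(T/\delta').
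\end{equation}

This paper gives a simpler proof of that theorem. Persistent excitation bounds every agent's estimation error by one common running average $Y_t$ of noise terms. Expanding the square in the update of that average gives a telescoping inequality whose left side contains both $T\|Y_T\|^2$ and $\sum_{t\le T}\|Y_t\|^2$. A single scalar supermartingale controls the right side. The per-stage and cumulative bounds therefore come out together, and the second logarithm in \eqref{eq:original} never appears.

One point in the statement needs care. The proof in \cite{sezer} bounds the rent by a constant times the squared estimation error. It justifies this for large $t$ and then uses it for all $t\ge t_0$. We prove the theorem under both ways of reading that step: from $t_0$ when the rents are bounded, and after a burn-in with no such condition. Without either proviso the rent at $t_0$ can be infinite (Example~\ref{ex:early}).

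Part~I (Sections~\ref{sec:model}--\ref{sec:obedience}) treats known dynamics and computes the gain from a deviation. This also yields the other theorem of \cite{sezer}, on linear-quadratic-Gaussian (LQG) obedience, in corrected form. Part~II (Sections~\ref{sec:rent}--\ref{sec:main}) proves the rent theorem. The only result it takes from Part~I is Lemma~\ref{lem:gain}, and neither part uses a result of \cite{sezer}.

\section{Related Work and Positioning}
The argument draws on Gaussian information design, least squares with adapted regressors, and pathwise inequalities from online learning. We take these in turn and say what is borrowed from each.

\subsection{Information design and Gaussian obedience.}
The moment characterisation of static Gaussian obedience is due to Bergemann and Morris \cite{bm2013}. Miyashita and Ui \cite[equations (8)--(9)]{mu} give the mean and covariance conditions for asymmetric games. Theorem~\ref{thm:lqg} is this argument applied to the stage payoff plus the continuation value. The dynamic model, the effective interaction matrix, the rent, and the observation that the rent is of second order in the model error all come from \cite{sezer}.

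\subsection{Identification of linear systems.}
The only earlier proof of \eqref{eq:original} that we know is the one in \cite{sezer}. It invokes the confidence ellipsoid of Abbasi-Yadkori, P\'al and Szepesv\'ari \cite{aps2011}, which is proved by integrating a family of exponential supermartingales against a Gaussian measure. It then bounds a determinant, takes a union bound over agents, appeals to the implicit-function theorem for a Riccati map, and sums the per-stage estimate. We use one exponential supermartingale and none of these steps.

It is known that self-normalisation can be avoided when the design matrix has a large least eigenvalue. Bastani, Bayati and Khosravi \cite[Lemma~5]{bbk} do so with a tail bound for each coordinate. That route could be adapted here, but it needs union bounds over coordinates and dates and then a separate summation, which again gives $\log^2T$.

\subsection{Pathwise inequalities and stochastic approximation.}
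The devices in our proof are standard in other settings. Lai and Wei \cite{laiwei} analyse least squares by telescoping a quadratic form in the noise martingale. Our recursion is the usual one for stochastic gradient descent on a strongly convex function \cite{rss}; Pham, Rinaldo and Sarkar \cite{prs} obtain sharper, iterated-logarithm bounds for individual iterates of such recursions by a longer argument. Rakhlin and Sridharan \cite{rs} reduce vector martingale bounds to scalar ones through deterministic inequalities. Absorbing a martingale into its own variance term appears in \cite{kt,aps2012}. What we add is the observation that these devices give both halves of the rent theorem at once.

\section{Contributions}
\begin{itemize}
\item We prove the rent theorem under Assumption~\ref{ass:learning}, from $t_0$ for bounded rents and after a burn-in in general (Theorem~\ref{thm:rent}). The only concentration result used is Ville's inequality.
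\item Under the same hypotheses, the proof lowers the cumulative bound from $\log^2(T/\delta')$ to $\log(T/\delta')$, simultaneously for all $T$.
\item We show that Gaussian dynamic obedience is equivalent to the covariance condition of \cite[Theorem~8.2]{sezer} together with a mean condition and a curvature condition (Theorem~\ref{thm:lqg}). Neither addition can be dropped (Example~\ref{ex:cov}).
\end{itemize}

\partbanner{Part I: Known Dynamics}

\section{Linear-Quadratic Markov Information Processes}\label{sec:model}
Vectors carry the Euclidean norm. Matrices carry the Frobenius norm and inner product.

\textbf{Primitives.} There are $n$ agents with discount factor $\delta\in[0,1]$. A stage consists of a persistent state $s$, a payoff state $\gamma$ and an action profile $a$, each in $\R^n$, which we stack as $z=(s,\gamma,a)$. Agent $i$ receives
\begin{equation}\label{eq:payoff}
u_i(z)=-\Phi_{ii}a_i^2-2\sum_{j\ne i}\Phi_{ij}a_ia_j+2(\gamma_i+s_i)a_i+d_i(a_{-i},\gamma).
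\end{equation}
The state moves by
\[
s_{h+1}=A_hs_h+B_ha_h+C_h\gamma_h+\varepsilon_h=:\theta_hz_h+\varepsilon_h,\qquad \theta_h\in\R^{n\times3n},
\]
where $\varepsilon_h$ is centred, square-integrable and independent of $z_1,\dots,z_h$. The $i$-th column of $B_h$ is written $B_h^{(i)}$.

\textbf{Policies.} The designer commits to an affine recommendation policy. Under obedience, given the past and $s_h=s$, the vector $z_h$ is distributed as $J_hs+\zeta_h$. Here $J_h$ is a fixed matrix, and $\zeta_h$ is square-integrable with a fixed law. The linear-Gaussian policies of \cite{sezer} have this form. We take $\bar u_{h,i}(s):=\E\,u_i(J_hs+\zeta_h)$ to be a polynomial of degree at most two. This is automatic for quadratic $d_i$, and it is implicit in the use of quadratic continuation values in \cite{sezer}.

\textbf{Continuation values.} With horizon $H$, set $W_{H+1,i}=0$ and
\begin{equation}\label{eq:bellman}
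W_{h,i}(s)=\bar u_{h,i}(s)+\delta\,\E\,W_{h+1,i}\big(\theta_h(J_hs+\zeta_h)+\varepsilon_h\big).
\end{equation}
Affine substitution and averaging do not raise the degree of a polynomial. Hence $W_{h,i}(s)=s^\top\Pi_{h,i}s+\pi_{h,i}^\top s+\text{const}$, with $\Pi_{h,i}$ symmetric.

\begin{lemma}[Gain from a deviation]\label{lem:gain}
Let $W(s)=s^\top\Pi s+\pi^\top s+\mathrm{const}$ with $\Pi$ symmetric. Let $\vartheta\in\R^{n\times 3n}$, and let $b$ be the column of $\vartheta$ that multiplies $a_i$. Replacing $a_i$ by $a_i+x$ changes $u_i(z)+\delta\,\E_\varepsilon W(\vartheta z+\varepsilon)$ by $2x\rho_i(z)-\kappa_ix^2$, where
\begin{equation}\label{eq:rho}
\rho_i(z):=\gamma_i+s_i-(\Phi a)_i+\delta\,b^\top\big(\Pi\vartheta z+\tfrac12\pi\big),\qquad \kappa_i:=\Phi_{ii}-\delta\,b^\top\Pi b .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:payoff}, $u_i$ changes by $2x(\gamma_i+s_i-(\Phi a)_i)-\Phi_{ii}x^2$. The next state is shifted by $xb$. Since $\E\varepsilon=0$, the mean of $W$ changes by $2x\,b^\top\Pi\vartheta z+x\,b^\top\pi+x^2\,b^\top\Pi b$.
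\end{proof}

\section{Dynamic Obedience}\label{sec:obedience}
A policy is \emph{dynamically obedient} at stage $h$ if, almost surely, no agent can raise its expected stage payoff plus discounted continuation value by deviating, given its recommendation. Let $\rho_{h,i}$ be the affine function \eqref{eq:rho} for $\vartheta=\theta_h$ and $W=W_{h+1,i}$. Put
\[
\widetilde\Phi_{h,ij}:=\Phi_{ij}-\delta\,(B_h^{(i)})^\top\Pi_{h+1,i}B_h^{(j)} .
\]
Moments below are unconditional if the state is hidden, and conditional on $s_h$ if it is observed.

\begin{theorem}[Dynamic LQG obedience]\label{thm:lqg}
Let $z=z_h$ be jointly Gaussian. The policy is dynamically obedient at stage $h$ if and only if, for every $i$, we have $\widetilde\Phi_{h,ii}\ge0$, $\E\rho_{h,i}(z)=0$, and
\begin{equation}\label{eq:cov}
\begin{aligned}
\sum_j\widetilde\Phi_{h,ij}\cov(a_i,a_j)={}&\cov(a_i,\gamma_i)+\cov(a_i,s_i)\\
&+\delta\,(B_h^{(i)})^\top\Pi_{h+1,i}\big[A_h\cov(a_i,s)+C_h\cov(a_i,\gamma)\big].
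\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Write $\rho=\rho_{h,i}(z)$. By \eqref{eq:rho}, equation \eqref{eq:cov} says that $\cov(a_i,\rho)=0$. By Lemma~\ref{lem:gain}, obedience says that $2x\,\E[\rho\mid a_i]\le\widetilde\Phi_{h,ii}x^2$ for all $x$. This holds exactly when $\widetilde\Phi_{h,ii}\ge0$ and $\E[\rho\mid a_i]=0$. The last equality implies $\E\rho=\cov(a_i,\rho)=0$. The converse holds because uncorrelated jointly Gaussian variables are independent.
\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem~8.2 of \cite{sezer} asserts that \eqref{eq:cov} alone is equivalent to obedience when $\Phi+\Phi^\top\succ0$. The necessity half is contained in Theorem~\ref{thm:lqg}, with no condition on $\Phi$. The sufficiency half needs the two further conditions (Example~\ref{ex:cov}). If $B_h=0$ or $\delta=0$, all terms containing $\Pi_{h+1,i}$ vanish and \eqref{eq:cov} is the static covariance condition.
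\end{remark}

\partbanner{Part II: Learning Agents}

\section{The Rent of an Agent Who Learns the Dynamics}\label{sec:rent}
From now on the horizon is infinite, the primitives and the policy are stationary, and agents observe the state. The true transition matrix is $\theta$. Write $\bar u_i(s)=s^\top R_is+q_i^\top s+\text{const}$, with $R_i$ symmetric.

An agent with model $\vartheta$ values the committed policy by the stationary form of \eqref{eq:bellman}, with $\vartheta$ in place of $\theta$. Additive constants do not affect its choices. Matching the other coefficients gives a square linear system for the symmetric matrix $\Pi$ and the vector $\pi$:
\begin{equation}\label{eq:system}
\Pi=R_i+\delta F^\top\Pi F,\qquad \pi=q_i+\delta F^\top\big(\pi+2\Pi\vartheta\,\E\zeta\big),\qquad F:=\vartheta J .
\end{equation}
When the solution is unique, let $\rho_i^\vartheta$ and $\kappa_i^\vartheta$ be the resulting quantities \eqref{eq:rho}. We call $\kappa_i^\vartheta$ the agent's \emph{own-curvature}.

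The posterior mean $m_{t,i}:=\E[z_t\mid s_t,a_{t,i}]$ depends on the policy but not on the agent's model. As $\rho_i^\vartheta$ is affine, Lemma~\ref{lem:gain} shows that the perceived gain from the best one-shot deviation is
\begin{equation}\label{eq:rentdef}
\Rent_{t,i}(\vartheta)=\sup_{x\in\R}\big\{2x\,\rho_i^\vartheta(m_{t,i})-\kappa_i^\vartheta x^2\big\}.
\end{equation}
This is the rent of \cite[Section~10]{sezer}. We set it to $+\infty$ when \eqref{eq:system} is singular, so that our upper bounds hold under any other convention as well.

\section{Logarithmic Rent}\label{sec:main}

\begin{assumption}[Learning environment]\label{ass:learning}
\leavevmode
\begin{enumerate}
\item[(L1)] \emph{(Regular benchmark.)} At $\vartheta=\theta$ and for each $i$, the system \eqref{eq:system} has a unique solution and $\kappa_i^\theta>0$. The policy is dynamically obedient under $\theta$.
\item[(L2)] \emph{(On-path estimation.)} Agents obey. Agent $i$ has a regulariser $\lambda^{(i)}>0$ and a prior mean $\theta_0^{(i)}$, and its estimate $\hat\theta_t^{(i)}$ minimises
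\[
\sum_{k\le t}\|s_{k+1}-\vartheta z_k\|^2+\lambda^{(i)}\|\vartheta-\theta_0^{(i)}\|^2 .
\]
Its rent is $\Rent_t^{(i)}:=\Rent_{t,i}(\hat\theta_t^{(i)})$.
\item[(L3)] \emph{(Persistent excitation.)} For constants $\lambda,\lambda_0>0$ and a date $t_0\ge1$, we have $\lambda I+\sum_{k\le t}z_kz_k^\top\succeq\lambda_0tI$ for all $t\ge t_0$.
\item[(L4)] \emph{(Bounded regressors, sub-Gaussian noise.)} Almost surely $\|z_t\|\le z_{\max}$ for all $t$. The $\varepsilon_t$ are i.i.d., with $\E e^{v^\top\varepsilon_t}\le e^{\sigma_\varepsilon^2\|v\|^2/2}$ for all $v\in\R^n$.
\end{enumerate}
\end{assumption}

\begin{remark}[Relation to the original hypotheses]
Conditions (L2)--(L4) are those of \cite[Assumption~2]{sezer}. We do not need (L3) to hold almost surely: we treat it as a condition on the path and prove the bounds wherever it holds.

The original (L1) imposes a contraction condition so that $\Pi$ is well defined and locally Lipschitz in the model. We keep only what the rent formula in \cite[Proposition~11.1]{sezer} presupposes, namely that $(\Pi,\pi)$ is determined and the own-curvature is positive, and we require this only at the true model. Uniqueness in \eqref{eq:system} holds, for instance, if the closed-loop matrix $\theta J$ has spectral radius below one. The Lipschitz property is proved in Step~3. If one prefers to take the perceived $\Pi$ from the Riccati map of \cite{sezer}, its Lipschitz property is part of the original (L1), the second equation of \eqref{eq:system} passes it on to $\pi$, and the proof is otherwise unchanged.
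\end{remark}

We use \emph{Ville's inequality} \cite{ville}: a non-negative supermartingale with $Z_0=1$ satisfies $\Pr[\exists\,t:Z_t\ge1/\delta']\le\delta'$. It is Markov's inequality applied to the process stopped when it first reaches $1/\delta'$. For $\delta'\in(0,1)$ write
\[
\ell_t:=1+\log(t/\delta').
\]

\begin{theorem}[Logarithmic rent]\label{thm:rent}
Under Assumption~\ref{ass:learning} there are constants $c,c_0$, independent of $\delta'$ and $t_0$, with the following property. Let $t_1$ be the first date $t\ge t_0$ with $t\ge c_0\ell_t$. Outside an event of probability at most $\delta'$, on every path satisfying (L3), for every agent $i$ and all $T\ge t_1$,
\begin{equation}\label{eq:main}
\Rent_T^{(i)}\le c\,\frac{\ell_T}{T}\qquad\text{and}\qquad\sum_{t=t_1}^T\Rent_t^{(i)}\le c\,\ell_T .
\end{equation}
If the rents are at most a constant $\bar R$ from date $t_0$ on, then \eqref{eq:main} holds with $t_1=t_0$, and with $c$ depending also on $\bar R$.
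\end{theorem}

\begin{proof}
Put
\[
\xi_t:=\varepsilon_tz_t^\top,\qquad Y_t:=\frac{\xi_1+\dots+\xi_t}{t+1},\qquad Y_0:=0 .
\]
Let $\Fcal_t$ be generated by $z_1,\dots,z_{t+1}$. Then $\varepsilon_t$ is $\Fcal_t$-measurable and independent of $\Fcal_{t-1}$. Since $\varepsilon_t=s_{t+1}-\E[s_{t+1}\mid\Fcal_{t-1}]$, (L4) gives $\|\varepsilon_t\|\le2z_{\max}$. Also $\langle V,\xi_t\rangle=\varepsilon_t^\top Vz_t$ for any matrix $V$. So with $D:=z_{\max}\max\{2z_{\max},\sigma_\varepsilon\}$, for every $\Fcal_{t-1}$-measurable $V$,
\begin{equation}\label{eq:noise}
\|\xi_t\|\le D,\qquad \E\big[e^{\langle V,\xi_t\rangle}\mid\Fcal_{t-1}\big]\le e^{D^2\|V\|^2/2}.
\end{equation}

\emph{Step 1 (the running average).} Square the identity $(t+1)Y_t=tY_{t-1}+\xi_t$ and divide by $t$. As $(t+1)^2/t\ge t+2$,
\[
(t+2)\|Y_t\|^2\le t\|Y_{t-1}\|^2+2\langle Y_{t-1},\xi_t\rangle+D^2/t .
\]
Summing over $t\le T$, the terms $(t+1)\|Y_t\|^2-t\|Y_{t-1}\|^2$ telescope, and we get
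\begin{equation}\label{eq:telescope}
(T+1)\|Y_T\|^2+\sum_{t=1}^T\|Y_t\|^2\le2\sum_{t=1}^T\langle Y_{t-1},\xi_t\rangle+D^2(1+\log T).
\end{equation}
By \eqref{eq:noise} with $V=Y_{t-1}/(2D^2)$, the process
\[
Z_T:=\exp\Big(\frac1{4D^2}\sum_{t=1}^T\big[2\langle Y_{t-1},\xi_t\rangle-\tfrac12\|Y_{t-1}\|^2\big]\Big)
\]
is a supermartingale with $Z_0=1$. By Ville's inequality, with probability at least $1-\delta'$ we have $Z_T<1/\delta'$ for all $T$. On this event the first term on the right of \eqref{eq:telescope} is at most $\frac12\sum_{t=1}^T\|Y_t\|^2+4D^2\log(1/\delta')$. Hence
\begin{equation}\label{eq:key}
(T+1)\|Y_T\|^2+\frac12\sum_{t=1}^T\|Y_t\|^2\le4D^2\ell_T\qquad\text{for all }T\ge1 .
\end{equation}
The rest of the proof is deterministic.

\emph{Step 2 (estimation).} Let $G_t^{(i)}:=\hat\theta_t^{(i)}-\theta$. The normal equations for (L2) read
\[
G_t^{(i)}\Big(\lambda^{(i)}I+\sum_{k\le t}z_kz_k^\top\Big)=(t+1)Y_t+\lambda^{(i)}\big(\theta_0^{(i)}-\theta\big).
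\]
Put $\nu:=\lambda_0\min_i\min\{1,\lambda^{(i)}/\lambda\}$ and $\beta:=\max_i\lambda^{(i)}\|\theta_0^{(i)}-\theta\|$. For $t\ge t_0$, (L3) makes the matrix in parentheses on the left at least $\nu tI$, so
\begin{equation}\label{eq:ridge}
\|G_t^{(i)}\|\le\frac{2\|Y_t\|+\beta/t}{\nu},\qquad\text{and so}\qquad \|G_t^{(i)}\|^2\le\frac{8\|Y_t\|^2+2\beta^2/t^2}{\nu^2}.
\end{equation}
Let $c_1:=(64D^2+4\beta^2)/\nu^2$. From \eqref{eq:key}, $\sum_t t^{-2}\le2$ and $\ell_T\ge1$, we obtain for all $i$ and $T\ge t_0$
\begin{equation}\label{eq:estimation}
\|G_T^{(i)}\|^2\le c_1\frac{\ell_T}{T},\qquad\sum_{t=t_0}^T\|G_t^{(i)}\|^2\le c_1\ell_T .
\end{equation}

\emph{Step 3 (rent).} The linear system \eqref{eq:system} has coefficients polynomial in $\vartheta$ and is nonsingular at $\theta$. By Cramer's rule, $\kappa_i^\vartheta$ and the coefficients of $\rho_i^\vartheta$ are rational functions of $\vartheta$ with denominators that do not vanish at $\theta$. Choose $r>0$ so that, for every $i$, they are Lipschitz and $\kappa_i^\vartheta\ge\kappa_i^\theta/2$ on the ball $\|\vartheta-\theta\|\le r$.

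Obedience means that \eqref{eq:rentdef} vanishes at $\theta$, so $\rho_i^\theta(m_{t,i})=0$. Also $\|m_{t,i}\|\le z_{\max}$. Thus $|\rho_i^\vartheta(m_{t,i})|$ is at most a fixed multiple of $\|\vartheta-\theta\|$ on the ball. Maximising the quadratic in \eqref{eq:rentdef} gives a constant $c_2$ with
\begin{equation}\label{eq:local}
\Rent_{t,i}(\vartheta)=\frac{\rho_i^\vartheta(m_{t,i})^2}{\kappa_i^\vartheta}\le c_2\|\vartheta-\theta\|^2\qquad\text{for all }t,\ i\text{ and }\|\vartheta-\theta\|\le r .
\end{equation}

Take $c_0:=c_1/r^2$. Since $\ell_t/t$ is decreasing, \eqref{eq:estimation} gives $\|G_t^{(i)}\|\le r$ for all $t\ge t_1$. Now \eqref{eq:estimation} and \eqref{eq:local} give \eqref{eq:main} with $c=c_1c_2$.

If the rents are at most $\bar R$, then $\Rent_t^{(i)}\le\max\{c_2,\bar R/r^2\}\,\|G_t^{(i)}\|^2$ for every $t\ge t_0$, whether or not the estimate lies in the ball. So \eqref{eq:main} holds from $t_0$, with $c=c_1\max\{c_2,\bar R/r^2\}$.
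\end{proof}

\begin{remark}[Recovering the original bounds]
Whenever $t/\delta'\ge2$ we have $\ell_t\le3\log(t/\delta')\le5\log^2(t/\delta')$, so \eqref{eq:main} implies the rates in \eqref{eq:original}. This omits only the case $t=1$, $\delta'>1/2$, where the right sides of \eqref{eq:original} degenerate as $\delta'\to1$. Summing over agents multiplies $c$ by $n$.

In \cite{sezer}, $c$ may depend on ``rent constants'', and the proof uses a constant $C_3$ with $\Rent_t^{(i)}\le C_3\|G_t^{(i)}\|^2$. Suppose this is taken to hold for all $t\ge t_0$. Then \eqref{eq:ridge} and $\|Y_t\|\le D$ bound the rents by $C_3(2D+\beta)^2/\nu^2$, and the last sentence of Theorem~\ref{thm:rent} gives \eqref{eq:original} from $t_0$. If it is taken to hold only for large $t$, the first part of the theorem applies, with $t_1\le\max\{t_0,O(1+\log(1/\delta'))\}$.
\end{remark}

\begin{remark}[Bounded noise]
Because $s_{t+1}$ is part of $z_{t+1}$, condition (L4) forces the noise to be bounded, both here and in \cite{sezer}. The proof uses this only to bound $\sum_t\|\xi_t\|^2/t$, and sub-Gaussian tails would suffice. Choose $K=K(n,\sigma_\varepsilon)$ with $\E e^{\|\varepsilon_t\|^2/K}\le e$. By Jensen's inequality, $\exp\sum_{t\le T}(\|\varepsilon_t\|^2/K-1)/t$ is a supermartingale. So $\sum_{t\le T}\|\xi_t\|^2/t\le Kz_{\max}^2\ell_T$ for all $T$, outside a further event of probability at most $\delta'$.
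\end{remark}

\section{Two Worked Examples: Why the Provisos Are Needed}
Both examples have one agent, with $\Phi=1$, $d_1=0$ and $\delta=1/2$.

\begin{example}[The covariance condition alone is not sufficient]\label{ex:cov}
Let $s_1$, the payoff states and the noise terms be independent standard normal variables.

First take $H=1$ and recommend $a=\gamma+s+1$. Then $\rho=-1$ is constant, so \eqref{eq:cov} holds, and the own-curvature is $1$. The mean condition fails, and the deviation $x=-1$ gains $1$.

Next take $H=2$ and recommend $a=\gamma+s$ at stage $2$, so that $W_2(s)=s^2+1$. At stage $1$ let $A_1=C_1=0$ and $B_1=2$, and recommend $a=0$. Then $\rho=\gamma+s$, so \eqref{eq:cov} and the mean condition both hold. But the own-curvature is $1-\frac12\cdot4=-1$, and a deviation $x$ gains $x^2$ in expectation.
\end{example}

\begin{example}[An infinite rent at the first excited date]\label{ex:early}
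Let $\theta=0$, and let $s_1$ and all $\varepsilon_t,\eta_t,\eta'_t$ be independent uniform signs. Put $\gamma_t=\eta_t+\eta_t'$ and recommend $a_t=s_t+\eta_t$. Then $\kappa^\theta=1$, and $\rho^\theta(z_t)=\eta_t'$ has mean zero given $(s_t,a_t)$. So (L1) and (L4) hold. The $z_t$ are i.i.d.\ with nonsingular second moment. By the strong law of large numbers, (L3) holds with $t_0=1$ on an event whose probability tends to one as $\lambda_0\downarrow0$.

Here $\bar u(s)=s^2+1$. Under a model with coefficients $(A,B,C)$, the system \eqref{eq:system} gives $\Pi=1/(1-\frac12(A+B)^2)$, and the own-curvature is $1-\frac12B^2\Pi$. This equals $-1$ at $(A,B,C)=(-2,2,0)$ and is negative nearby. Take that model as the prior mean. The data are bounded, so a large regulariser keeps $\hat\theta_1$ near the prior mean on every path. By \eqref{eq:rentdef}, the rent at $t_0=1$ is then $+\infty$ on every path.
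\end{example}

\section{Conclusion}
Part~I expressed the gain from a deviation as an explicit quadratic. For Gaussian policies this shows that dynamic obedience consists of a covariance condition, a mean condition and a curvature condition.

Part~II reduced the rent theorem of \cite{sezer} to the single inequality \eqref{eq:key}. Under Assumption~\ref{ass:learning}, it gives the original per-stage rate and a cumulative bound with one logarithm in place of two, from the first excited date for bounded rents and after a burn-in otherwise. Persistent excitation is essential to Step~2, so the argument does not settle the unconditional statement in \cite[Conjecture~11.4]{sezer}.

\end{document}
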